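# A Pathwise Proof of the ε-Optimality of the SE_RI Learning Automaton

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given that the stochastic estimator reward-inaction automaton ($SE_{RI}$) of Papadimitriou, Sklira, and Pomportsis is ε-optimal in every stationary P-model environment with finitely many actions, for any fixed perturbation parameter. The automata of all resolutions $n$ are driven by the same random numbers. After one appeal to the strong law of large numbers, the argument is deterministic. It shows that, with probability tending to one as $n\to\infty$, the total choice probability of the optimal actions reaches exactly one and stays there. The time threshold in the definition of ε-optimality must be allowed to depend on $n$, and it is shown that it can be taken proportional to $n$. The discretized pursuit scheme $DP_{RI}$ is covered as a special case.**

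***Index Terms*—Coupling, discretized pursuit, ε-optimality, learning automata, stationary environments, stochastic estimator.**

## I. Introduction

A learning automaton repeatedly chooses one of finitely many actions, is rewarded or penalized at random, and adjusts its choice probabilities. It is called ε-optimal if sufficiently small adjustments make it as likely as desired to settle on the best action. See Narendra and Thathachar [1] for the general theory.

Thathachar and Sastry [2] proposed steering the choice probabilities by estimates of the reward probabilities. Oommen and Lanctôt [3] developed a discretized pursuit scheme, $DP_{RI}$, which moves in fixed steps toward the action with the best estimate. Papadimitriou, Sklira, and Pomportsis [4] obtained $SE_{RI}$ by adding to each estimate a random perturbation that shrinks as the action is sampled. Their main result [4, Th. 3] is that $SE_{RI}$ is ε-optimal. The proof given there has two shortcomings.

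a) It rests on two auxiliary theorems, one on sampling and one on convergence, whose proofs are referred to [3].

b) The convergence theorem needs the estimates to be correctly ordered at all late times simultaneously. The weak law of large numbers, which is used to supply this, controls only one time at once.

The second point was raised by Martin and Tilak [5], who found gaps of this kind in [3], [4], and the finite-time analysis of Rajaraman and Sastry [6]. Their repair treats continuous pursuit with a vanishing step size, using Hoeffding's inequality and a comparison of moment generating functions. For a fixed step size, Zhang, Granmo, Oommen, and Jiao [7] treated an absorbing continuous scheme, and the same authors treated discretized pursuit in [8], which is the closest earlier work. These two proofs combine a sampling estimate, Hoeffding's inequality, submartingale convergence, and the theory of regular functions. None of [5], [7], [8] analyzes the perturbed estimates of $SE_{RI}$.

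In this paper, the theorem of [4] is proved from the strong law of large numbers, with no tail bound, martingale, or conditioning on the accuracy of the estimates. We run the automata of all resolutions on the same random numbers and then fix those numbers. The number of samples after which the estimates are permanently reliable is then the same for every resolution. So is a time by which the uniform sampler collects that many samples. An automaton with small enough steps collects them by the same time, simply by continuity.

The outline, in which exploration is followed by monotone convergence, comes from [2] and [3]. Drawing each action's responses in advance is the standard stack-of-rewards construction for bandit problems [9, Ch. 4], and coupling by common uniform variables is classical. The contribution here is to apply these devices to all resolutions at once, which removes the estimates needed in the earlier proofs.

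Section II describes the automaton, and Section III contains the whole proof. Section IV, which that proof does not use, determines how the time threshold grows with the resolution. Section V concludes.

## II. SE_RI Learning Automaton

There are $r\ge2$ actions $a_1,\dots,a_r$. Whatever the past, a selection of $a_i$ receives the response 1 (reward) with probability $d_i$, and the response 0 otherwise. We number the actions so that the optimal ones come first:

$$d_1=\dots=d_s>d_j\qquad\text{for all } j>s .$$

The proof in [4] assumes $s=1$. Allowing ties costs nothing here.

The automaton has a fixed perturbation parameter $\gamma\ge0$ and a resolution parameter $n$, which is a positive integer. Its step size is $\Delta=1/(rn)$. Let $P(t)=(p_1(t),\dots,p_r(t))$ be the vector of choice probabilities after $t$ iterations. Let $G_i$ and $H_i$ be the running numbers of selections and rewards of $a_i$. The algorithm of [4] is as follows.

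**STEP 0:** Sample every action a fixed positive number of times, not depending on $n$, to initialize $G_i$ and $H_i$. Put $p_i(0)=1/r$.

Iteration $t=1,2,\dots$ consists of Steps 1–3.

**STEP 1:** Draw an action from $P(t-1)$, observe the response, and update that action's counters. If the response is 0, put $P(t)=P(t-1)$ and end the iteration.

**STEP 2:** Form $u_i=H_i/G_i+R_i^t$ for every $i$, where the $R_i^t$ are drawn independently and uniformly from $(-\gamma/G_i,\gamma/G_i)$. The action with the largest $u_i$ is the *leader*, ties being broken by any fixed rule.

**STEP 3:** Lower by $\Delta$ the probability of every action that is not the leader and has positive probability. Give the mass removed to the leader.

If some $p_i$ reaches 1, the automaton has converged. From then on, $P$ is frozen and $a_i$ is selected forever. For $\gamma=0$ we put $R_i^t=0$, which gives $DP_{RI}$.

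Every $p_i(t)$ is a multiple of $\Delta$. One iteration changes it by at most $(r-1)\Delta<1/n$, so

$$|p_i(t)-1/r|\le t/n. \tag{1}$$

We write $Q_n(t)=p_1(t)+\dots+p_s(t)$ for the total probability of the optimal actions at resolution $n$. If the optimal action $a_m$ is unique, this is $p_m(t)$.

## III. Proof of ε-Optimality

The claim to be proved is that, given $\epsilon,\delta>0$, there is an $n_0$ such that each $n\ge n_0$ admits a $t_0$ with

$$\Pr\big[\,|Q_n(t)-1|<\epsilon\,\big]>1-\delta\qquad\text{for all } t\ge t_0 .$$

The wording in [4] leaves the dependence of $t_0$ on $n$ unstated. Section IV shows that the statement is false without this dependence.

Take mutually independent random variables $\xi_t$ uniform on $[0,1)$, $X_{i,k}$ Bernoulli with mean $d_i$, and $V_{i,t}$ uniform on $(-1,1)$, for $1\le i\le r$ and $k,t\ge1$. The same variables are used for every $n$. Iteration $t$ selects $a_i$ when

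$$\sum_{j<i}p_j(t-1)\le \xi_t<\sum_{j\le i}p_j(t-1). \tag{2}$$

The $k$th selection of $a_i$, counting those of Step 0, receives the response $X_{i,k}$. The perturbations are $R_i^t=\gamma V_{i,t}/G_i$. Each draw uses a variable on which the history so far does not depend, so for each $n$ this process has the law described in Section II.

Put $\bar X_{i,k}=(X_{i,1}+\dots+X_{i,k})/k$, so that $H_i/G_i=\bar X_{i,G_i}$. By the strong law of large numbers, the following two properties hold with probability one.

**(A)** For every $i$, $\bar X_{i,k}\to d_i$ as $k\to\infty$.

**(B)** The sequence $(\xi_t)$ visits every subinterval of $[0,1)$ with rational endpoints with limiting frequency equal to its length.

Neither property involves $n$. Our first theorem is deterministic.

*Theorem 1:* Fix values of the variables for which (A) and (B) hold. Then there is an $N$ such that, for every $n\ge N$, $Q_n(t)=1$ for all sufficiently large $t$.

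*Proof:* If $s=r$, there is nothing to prove. Otherwise $d_1>0$, and we choose $\theta$ with $d_1>\theta>\max_{j>s}d_j$. By (A), there is an $M$ such that

$$\bar X_{1,k}-\frac{\gamma}{k}>\theta>\bar X_{j,k}+\frac{\gamma}{k}\qquad\text{for all } k\ge M,\ j>s .$$

Once every action has been selected $M$ times, we therefore have $u_1>\theta>u_j$ for all $j>s$ at every update. From then on every leader is optimal, whatever $n$ is.

By (B), there is a $T$ such that each open interval $\big(\frac{i-1}{r},\frac ir\big)$ contains at least $M$ of the terms $\xi_1,\dots,\xi_T$. By (1), for $t\le T$ the two endpoints in (2) tend to $\frac{i-1}{r}$ and $\frac ir$ as $n\to\infty$. Hence there is an $N>rT$ such that, for $n\ge N$, the first $T$ iterations select every action at least $M$ times. Also $Q_n(T)\ge 1/r-T/n>0$.

Fix $n\ge N$. After iteration $T$ every leader is optimal, so no suboptimal probability increases and $Q_n(t)\ge Q_n(T)>0$. Each such iteration with $\xi_t<Q_n(T)$ selects an optimal action. By (B), some optimal action is thus selected infinitely often. By (A) and $d_1>0$, it is rewarded infinitely often.

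Each reward after iteration $T$ lowers every positive suboptimal probability by $\Delta$. (If $P$ is frozen, none is positive, because $Q_n>0$.) After $rn$ such rewards all the suboptimal probabilities are zero, and they remain zero. Q.E.D.

The main theorem follows, in a form that makes $\epsilon$ unnecessary.

*Theorem 2:* For every stationary P-model environment and every fixed $\gamma\ge0$, $SE_{RI}$ is ε-optimal. More precisely, given $\delta>0$, there is an $n_0$ such that each $n\ge n_0$ admits a $t_0<\infty$ with

$$\Pr\big[\,Q_n(t)=1\text{ for all } t\ge t_0\,\big]>1-\delta .$$

In particular, if $a_m$ is the unique optimal action, then $\Pr[\,|p_m(t)-1|<\epsilon\,]>1-\delta$ for all $\epsilon>0$ and all $t\ge t_0$.

*Proof:* Let $\tau_n$ be the first time from which $Q_n$ is always 1, with $\tau_n=\infty$ if there is no such time. By Theorem 1, the indicator of $\{\tau_n<\infty\}$ tends to 1 almost surely as $n\to\infty$. Taking expectations gives $\Pr[\tau_n<\infty]\to1$. Choose $n_0$ so that this probability exceeds $1-\delta$ for all $n\ge n_0$. For each such $n$, $\Pr[\tau_n\le t_0]$ increases to $\Pr[\tau_n<\infty]$ as $t_0\to\infty$, so it exceeds $1-\delta$ for some $t_0$. Q.E.D.

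## IV. Time to Convergence

No single $t_0$ can serve for all large $n$. Indeed, let $a_m$ be the unique optimal action. By (1), $p_m(t)\le 1/r+1/4\le3/4$ whenever $t\le n/4$, so the event $|p_m(t)-1|<1/4$ is then impossible. Thus $t_0$ must grow at least linearly in $n$. Counting the rewards in the proof of Theorem 1 shows that linear growth suffices.

*Theorem 3:* Suppose that not all actions are optimal, and fix $\gamma\ge0$ and $C>r/d_1$. Then $\tau_n\ge n$ always, and $\Pr[\tau_n\le Cn]\to1$ as $n\to\infty$. In particular, for a suitable $n_0$, Theorem 2 holds with $t_0=Cn$.

*Proof:* The probability $p_r$ starts at $n\Delta$ and falls by at most $\Delta$ per iteration. Hence $\tau_n\ge n$.

For the upper bound, fix values of the variables satisfying (A) and (B), and take $T$ and $N$ from the proof of Theorem 1. Choose a rational $q\in(0,1/r)$ and a number $d\in(0,d_1)$ with $Cqd>1$.

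For large $n$, (1) gives $Q_n(T)\ge q$, and so $Q_n(t)\ge q$ for all $t\ge T$. By (B), iterations $T+1,\dots,\lfloor Cn\rfloor$ then select optimal actions at least $(Cq-o(1))n$ times. By (A), there is a constant $c$ such that

$$X_{i,1}+\dots+X_{i,k}\ge dk-c\qquad\text{for all } k\ge1,\ i\le s .$$

The number of rewards received up to iteration $T$, including Step 0, is bounded independently of $n$. So iterations $T+1,\dots,\lfloor Cn\rfloor$ bring at least $(Cqd-o(1))n$ rewards.

On the other hand, (1) gives $p_j(T)\le(n+rT)\Delta$. Thus $n+rT$ rewards after iteration $T$ suffice to make all suboptimal probabilities zero. Since $Cqd>1$, we have $\tau_n\le Cn$ for all large $n$. This holds almost surely, and taking expectations of indicators finishes the proof. Q.E.D.

## V. Conclusion

The ε-optimality of $SE_{RI}$, and of $DP_{RI}$ with it, has been derived for stationary P-model environments from the strong law of large numbers and a continuity argument. The gap noted in [5] does not arise, because the reliability of the estimates is established once, for entire response sequences, before a resolution is chosen. With probability tending to one, the suboptimal actions are eliminated within a number of iterations proportional to the resolution. Like the theorem of [4], the result is qualitative in $n_0$ and gives no numerical value for the resolution needed to reach a prescribed accuracy.
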